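# On the number of bits needed to solve split equality problems in real Hilbert and uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits two agents must exchange to solve a split equality problem $Ax=By$ with residual $\varepsilon$, when each agent privately holds a system of generalized mixed equilibrium and fixed point constraints. The operators are known to both agents, a solution is assumed to lie in the unit ball, and local computation is free. For every pair of bounded operators between Hilbert spaces, we determine this number up to logarithmic factors and a constant factor in $\varepsilon$. It is the maximum of $n\min\{n,s_n/\varepsilon\}$ over all $n$ with $s_n>\varepsilon$, where the $s_n$ are the singular values of one operator built from $A$ and $B$. For a uniformly convex target space, assuming that the Bernstein and Kolmogorov numbers of this operator have order $n^{-s}$, we find a threshold at $s=1$. For $s<1$, solving the problem costs only a constant multiple of the bits needed to describe the common value $Ax=By$. For $s>1$, it costs polynomially more.

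*AMS Mathematics Subject Classification* (2010): 47J25; 90C25; 68Q17; 47B06.

*Key words and phrases:* split equality problem; generalized mixed equilibrium problem; communication complexity; singular values; $n$-widths; uniformly convex space.

## 1. Introduction

Consider real Banach spaces $E_1,E_2,E_3$ and bounded linear operators $A:E_1\to E_3$, $B:E_2\to E_3$. For a closed convex set $C$, a bifunction $g$, a monotone mapping $\Phi$ and a convex function $\varphi$, write $GMEP(g,\Phi,\varphi)$ for the set of $u\in C$ with
$$g(u,v)+\langle\Phi u,v-u\rangle+\varphi(v)-\varphi(u)\ge0,\quad\forall v\in C.$$
Given such data and left Bregman strongly nonexpansive mappings $T$ and $S$, put
$$\Omega_1=F(T)\cap\bigcap_iGMEP(g_1^i,\Phi_1^i,\varphi_1^i),\qquad \Omega_2=F(S)\cap\bigcap_jGMEP(g_2^j,\Phi_2^j,\varphi_2^j).$$
Mewomo and Ogbuisi [12] studied the following form of Moudafi's *split equality problem* [13]:
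$$\text{find }\bar x\in\Omega_1,\ \bar y\in\Omega_2\ \text{ with }\ A\bar x=B\bar y.\tag{1.1}$$
They proved strong convergence of a simultaneous iteration in $p$-uniformly convex and uniformly smooth spaces. Under their hypotheses $\Omega_1$ and $\Omega_2$ are closed and convex. Every pair of nonempty closed convex sets occurs, as one sees by taking zero equilibrium data and identity mappings. From now on, therefore, $\Omega_1\subset E_1$ and $\Omega_2\subset E_2$ are arbitrary nonempty closed convex sets.

The attraction of a split method is that two agents can run it without sharing their constraints. One handles $\Omega_1$, the other handles $\Omega_2$, and they exchange only the vectors $Ax_n$ and $By_n$. In an infinite-dimensional space, however, even one such vector carries infinitely many bits. It is then natural to ask how much information has to pass between the agents, whatever method is used.

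In $\mathbb R^d$, questions of this kind go back to Tsitsiklis and Luo [19]. For minimizing a sum of two convex functions, they proved a lower bound linear in $d$ and an upper bound quadratic in $d$, up to logarithms. Later bounds on bits are in [3, 5, 7, 20]. Lower bounds on the number of rounds, for methods satisfying a linear span condition, are in [4, 11]. For two agents, Vempala, Wang and Woodruff [20] obtained the following result.

**Theorem 1.1.** *Suppose that each of two agents holds a convex subset of the Euclidean unit ball of $\mathbb R^d$. Then a linear function can be minimized over the intersection, with error $\varepsilon$ in value and in feasibility, using $O(d^2\log(d/\varepsilon)\log d)$ bits.*

These bounds on bits depend on the dimension and say nothing in the infinite-dimensional setting of [12]. There the answer must depend on $A$ and $B$. We express it through the operator
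$$R:Z\to E_3,\quad R(x,y)=Ax,\qquad Z=\{(x,y)\in E_1\oplus_2E_2:Ax=By\}.$$
In Hilbert spaces, let $s_1\ge s_2\ge\cdots$ be the singular values of $R$, and put
$$\Gamma(\varepsilon)=\sup_{n:\ s_n>\varepsilon}\ n\,\min\Big\{n,\frac{s_n}{\varepsilon}\Big\}.\tag{1.2}$$
Suppose that both agents know $A$ and $B$, that (1.1) has a solution in the unit ball of $Z$, and that local computation is free. Theorem 3.1 shows that $\Gamma(\varepsilon)$ bits are then necessary and sufficient, up to logarithmic factors and a constant factor in $\varepsilon$. The protocol is deterministic, and the lower bound covers all randomized protocols. In particular, if $s_n\asymp n^{-s}$, the cost is, up to logarithms,
$$\varepsilon^{-1/s}\quad(s\le1),\qquad\qquad\varepsilon^{-2/(1+s)}\quad(s\ge1).$$
Merely naming $A\bar x$ to within $\varepsilon$ takes order $\varepsilon^{-1/s}$ bits. So solving is essentially as cheap as describing exactly when $s\le1$.

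Corollary 3.5 gives the same threshold for every uniformly convex $E_3$, provided that the Bernstein and Kolmogorov numbers of $R$ both have order $n^{-s}$. Outside Hilbert spaces we do not determine the exact exponent when $s>1$.

Cutting planes are efficient on the first few singular directions and splitting methods on the rest, but nesting one method in the other multiplies their iteration counts. We avoid this by applying soft, coarsely rounded cuts to a single Gaussian measure on primal–dual pairs. For the lower bound, we make a split equality problem count the positive eigenvalues of a sum of two random matrices. The count reveals a correlation which is known to be expensive to detect.

## 2. Preliminaries

Euclidean norms are written $|\cdot|$, and $P_K$ is the Euclidean projection onto $K$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. We write $W=R(B_Z)$, where $B_Z$ is the closed unit ball of $Z$.

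**Definition 2.1.** Two agents know the spaces, $A$, $B$ and $\varepsilon$. Only the first knows $\Omega_1$, and only the second knows $\Omega_2$. A *protocol* lets them exchange bits in any number of rounds. Each bit is a measurable function of the sender's data, the earlier bits and a shared source of randomness. At the end, the first agent outputs $x\in\Omega_1$ and the second outputs $y\in\Omega_2$.

The protocol has *accuracy* $\varepsilon$ if $\|Ax-By\|\le\varepsilon$ with probability at least $2/3$ whenever (1.1) has a solution in $B_Z$. We write $\mathcal C(\varepsilon)$ for the least worst-case number of bits of such a protocol, and $\mathcal C^{\det}(\varepsilon)$ for the same quantity over deterministic protocols.

**Definition 2.2.** The *Bernstein* and *Kolmogorov numbers* of $R$ are
$$b_n=\sup_{Z_0\subset Z,\ \dim Z_0=n}\ \inf_{0\ne z\in Z_0}\frac{\|Rz\|}{\|z\|},\qquad d_n=\inf_{F\subset E_3,\ \dim F<n}\ \sup_{w\in W}\operatorname{dist}(w,F),$$
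with $b_n=0$ if $n>\dim Z$. In Hilbert spaces they coincide, and their common value is the singular value $s_n$ (see [16]).

**Lemma 2.3.** (Grünbaum's inequality, see [10]) *A log-concave probability measure gives mass at least $1/e$ to each closed half-space containing its barycentre.*

**Lemma 2.4.** (see [17])

*(i)* (Milman) *There is an absolute constant $\kappa$ such that every $n$-dimensional normed space has a subspace $F$ and a linear map $\pi:F\to\mathbb R^m$, with $n/2\le m\le n$ and $\|\pi\|\le\kappa$, for which $\pi(B_F)$ contains the Euclidean unit ball.*

*(ii)* (Figiel and Tomczak-Jaegermann; Pisier) *If $E$ is uniformly convex, there is $K_E<\infty$ such that every finite-dimensional subspace $H\subset E$ carries an inner product whose standard Gaussian vector $G$ satisfies $\mathbb E\|G\|\cdot\mathbb E\|G\|_*\le K_E\dim H$. Here $\|\cdot\|_*$ is the dual norm on $H$.*

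**Lemma 2.5.** (Hadar, Liu, Polyanskiy and Shayevitz [9]) *Let two agents observe $(X_i)$ and $(Y_i)$ respectively, where the $(X_i,Y_i)$ are independent pairs of jointly Gaussian standard variables with correlation $\rho$. Let $\mathbb P_\rho$ be the joint law of the shared randomness and the transcript of a $b$-bit protocol. Then the relative entropy, measured in bits, satisfies $D(\mathbb P_\rho\|\mathbb P_0)\le\rho^2b$.*

For even $d$, we regard a GUE matrix of order $d/2$ as a real symmetric operator on $\mathbb R^d$. We normalize it so that its spectral law tends to the semicircle law on $[-2,2]$. Let $\mathsf F(t)$ be the semicircle mass of $[t,\infty)$.

**Lemma 2.6.** (Claeys, Fahs, Lambert and Webb [6]) *With probability tending to $1$ as $d\to\infty$, this operator has norm at most $3$ and, simultaneously for all $t$, its number of eigenvalues in $[t,\infty)$ differs from $d\,\mathsf F(t)$ by at most $C\log d$.*

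The next inequality underlies Spingarn's method of partial inverses [18].

**Lemma 2.7.** *Let $K,L$ be closed convex subsets of a Euclidean space and let $x^*\in K\cap L$. Given $x,y$, put*
$$a=P_K(x+y),\quad b=P_L(x-y),\quad\alpha=a-x,\quad\beta=b-x.\tag{2.1}$$
*Then, for every $y^*$,*
$$\langle\alpha+\beta,x^*-x\rangle+\langle\beta-\alpha,y^*-y\rangle\ge|\alpha|^2+|\beta|^2+\langle y^*,b-a\rangle.$$

*Proof.* Add the projection inequalities $\langle y-\alpha,a-x^*\rangle\ge0$ and $\langle-y-\beta,b-x^*\rangle\ge0$, and use $b-a=\beta-\alpha$. □

The last lemma uses the rational factors of the Peaceman–Rachford iteration [15]. For $d\ge2$, let $\theta_1,\dots,\theta_J$ list the numbers $2^{-i}$, $0\le i\le\lceil\log_2d\rceil$, each repeated $\lceil3\log_3d\rceil$ times. Thus $J\asymp\log^2d$.

**Lemma 2.8.** *Let $M$ be symmetric with $\|M\|\le1$, and let $V_\pm$ be spanned by its eigenvectors with $\pm\lambda\ge1/d$. For vectors $x_0$ and $u=(u_1,\dots,u_J)$, define*
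$$x_j=x_{j-1}-\sqrt{2\theta_j}\,u_j,\qquad r_j=(M+\theta_j)u_j-\sqrt{2\theta_j}\,x_{j-1}.\tag{2.2}$$

*(i) For each $x_0\in V_+$ there is $u$ with $r=0$ and $2|u|^2\le\langle x_0,M^{-1}x_0\rangle$.*

*(ii) For each $y\in V_-$ and all $x_0,u$,*
$$\langle y,x_0\rangle\le\langle y,|M|^{-1}y\rangle^{1/2}\big(|r|+d^{-3}|x_J|\big).$$

*Proof.* (i) Take $u_j=\sqrt{2\theta_j}(M+\theta_j)^{-1}x_{j-1}$ in $V_+$. The components along an eigenvector with eigenvalue $\lambda$ satisfy
$$x_j=\frac{\lambda-\theta_j}{\lambda+\theta_j}\,x_{j-1},\qquad x_{j-1}^2-x_j^2=2\lambda u_j^2.$$
Summation gives the bound. Moreover, at least $3\log_3d$ of the $\theta_j$ lie in $[\lambda,2\lambda]$, so $|x_J|\le d^{-3}|x_0|$.

(ii) Apply this construction to $-M$ and $y_0=y$, and call the resulting vectors $v_j,y_j$. Since $(\theta_j-M)v_j=\sqrt{2\theta_j}\,y_{j-1}$, expansion gives
$$\langle y_j,x_j\rangle-\langle y_{j-1},x_{j-1}\rangle=\langle v_j,r_j\rangle.$$
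Hence $\langle y,x_0\rangle\le|v||r|+d^{-3}|y||x_J|$. Both $|v|^2$ and $|y|^2$ are at most $\langle y,|M|^{-1}y\rangle$. □

## 3. Main Results

**Theorem 3.1.** *Let $E_1,E_2,E_3$ be real Hilbert spaces, let $A$ and $B$ be bounded linear operators, and let $0<\varepsilon<s_1$. If $\Gamma=\Gamma(\varepsilon)$ is finite, then*
$$\mathcal C^{\det}(C\varepsilon)\le C\,\Gamma\log^3\frac{2\Gamma s_1}{\varepsilon}\qquad\text{and}\qquad\mathcal C(c\varepsilon)\ge\frac{c\,\Gamma}{\log^6(2s_1/\varepsilon)}.$$
*If $\Gamma$ is infinite, then so is $\mathcal C(c\varepsilon)$.*

*Proof.* The lower bounds follow from Theorem 3.2 below. We prove the upper bound. Let $N$ be the number of $s_i>\varepsilon$, and put
$$n=\lceil\sqrt\Gamma\,\rceil,\quad\ell=\log(en^2s_1/\varepsilon),\quad T=\lceil10n\ell\rceil,\quad\eta=\tfrac1{100},\quad h=\eta/\sqrt T.$$
Let $\Theta$ be the $N\times N$ diagonal matrix with entries $\Theta_i=(s_i/(n\varepsilon))^{1/2}$. By (1.2),
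$$N\le n^2,\qquad\Theta_i^2\le n/i\quad(n<i\le N).\tag{3.1}$$

**Step 1. Coordinates.** Let $e_1,\dots,e_N\in E_3$ be the leading left singular vectors of $R$, and define
$$\iota(w)=\big(\langle w,e_i\rangle/\sqrt{\varepsilon s_i}\big)_{i\le N}.$$
Let $K$ and $L$ be the closures of $\iota(A\Omega_1\cap W)$ and $\iota(B\Omega_2\cap W)$. They are convex and lie in $\Theta(\sqrt n\,B_{\mathbb R^N})$. They have a common point $\Theta z^*$ with $|z^*|\le\sqrt n$. Also,
$$\|w-w'\|\le\varepsilon\sqrt n\,|\Theta(\iota w-\iota w')|+2\varepsilon\qquad(w,w'\in W).$$
It therefore suffices to find $\bar a\in K$ and $\bar b\in L$ with
$$\sqrt n\,|\Theta(\bar b-\bar a)|\le1+\eta^{-2}.\tag{3.2}$$
Each agent then outputs a point of its own set whose image lies in $W$ and is mapped by $\iota$ sufficiently close to $\bar a$, respectively $\bar b$.

**Step 2. The protocol.** Write points of $\mathbb R^N\times\mathbb R^N$ as $z=(z',z'')$, and let $\mu_0$ be the standard Gaussian measure on this space. For $t=0,\dots,T-1$ the agents proceed as follows.

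1. Both compute the barycentre $z_t$ of $\mu_t$.
2. They compute their respective parts of (2.1) at $(x,y)=(\Theta z_t',\Theta z_t'')$, obtaining $a_t,\alpha_t$ and $b_t,\beta_t$.
3. They agree on the least power of two $r_t\ge\max\{1,|\alpha_t|,|\beta_t|\}$.
4. They send roundings $\hat u_t,\hat v_t\in h\mathbb Z^N$ of $u_t=\eta\Theta\alpha_t/r_t$ and $v_t=\eta\Theta\beta_t/r_t$, chosen as in Step 3.
5. Both set
$$\hat\psi_t(z)=\langle\hat u_t+\hat v_t,z'-z_t'\rangle+\langle\hat v_t-\hat u_t,z''-z_t''\rangle,\qquad d\mu_{t+1}=e^{-(1-\hat\psi_t)_+^2}\,d\mu_t.$$

Let $\psi_t$ be defined like $\hat\psi_t$, with $u_t,v_t$ in place of $\hat u_t,\hat v_t$.

Each $\mu_t$ is log-concave, and $\hat\psi_t(z_t)=0$. Write $m_t$ for the total mass of $\mu_t$. Applying Lemma 2.3 to $\{\hat\psi_t\ge0\}$ and $\{\hat\psi_t\le0\}$, we get
$$e^{-2}\le\frac{m_{t+1}}{m_t}\le1-\frac{1-e^{-1}}e\le e^{-1/4}.\tag{3.3}$$
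Since $\mu_t\le\mu_0$, Jensen's inequality gives $e^{|z_t|^2}\le m_t^{-1}e^{|z_t|^2/2}$. Hence
$$|z_t|^2\le4T.\tag{3.4}$$

**Step 3. Rounding.** We derandomize unbiased rounding (as used in [2]) with a matrix potential (as in [21]). Put
$$\xi_t=\hat u_t-u_t,\qquad Y_t=\exp\Big(\frac1{10\eta^2}\sum_{j<t}\xi_j\xi_j^\top\Big).$$
The first agent chooses $\hat u_t$ with at most $10T$ nonzero coordinates and with
$$|\xi_t|^2\le10\eta^2,\qquad\langle\xi_t,Y_t\xi_t\rangle\le5h^2\operatorname{tr}Y_t,\qquad\langle\xi_t,z_t'-z_t''\rangle^2\le40\eta^2.\tag{3.5}$$

To see that this is possible, round each coordinate independently and without bias to a neighbouring multiple of $h$. Coordinate $i$ has error variance at most $\min\{h^2,h|u_{t,i}|\}$, and is nonzero with probability at most $|u_{t,i}|/h$. By (3.1) and the Cauchy–Schwarz inequality,
$$\sum_{i>n}|u_{t,i}|\le\eta\sqrt{n\log n}\le\eta\sqrt T.$$
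So the expected number of nonzero coordinates is at most $2T$. Using (3.4), the expectations of the left sides in (3.5) are at most $2\eta^2$, $h^2\operatorname{tr}Y_t$ and $8\eta^2$. Each of the four requirements therefore fails with probability at most $1/5$, and some rounding meets them all. The second agent acts in the same way, with $z_t'+z_t''$ in place of $z_t'-z_t''$.

Each nonzero coordinate is an integer multiple of $h$, the integer being $O(\sqrt T(1+\Theta_1))$. Its position and value take $O(\ell)$ bits. Agreeing on $r_t=O(1+\Theta_1\sqrt T)$ also takes $O(\ell)$ bits. The total cost is $O(T^2\ell)=O(\Gamma\ell^3)$, as required.

The Golden–Thompson inequality and (3.5) give
$$\operatorname{tr}Y_{t+1}\le\operatorname{tr}Y_t+\frac{2\langle\xi_t,Y_t\xi_t\rangle}{10\eta^2}\le\Big(1+\frac1T\Big)\operatorname{tr}Y_t.$$
Thus $\operatorname{tr}Y_T\le eN$, and $\|\sum_t\xi_t\xi_t^\top\|\le10\eta^2\ell$. Let $\mathcal B=\{z:|z'|,|z''|\le\sqrt n\}$. For every $z\in\mathcal B$,
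$$\sum_t\langle\xi_t,z'-z''\rangle^2\le40\eta^2n\ell\le4\eta^2T.$$
The first agent's contribution to $\hat\psi_t(z)-\psi_t(z)$ is $\langle\xi_t,(z'-z'')-(z_t'-z_t'')\rangle$, and the second agent's is analogous. Consequently,
$$\Big(\sum_t(\hat\psi_t(z)-\psi_t(z))^2\Big)^{1/2}\le2(2+\sqrt{40})\eta\sqrt T<\frac{\sqrt T}4\qquad(z\in\mathcal B).\tag{3.6}$$

**Step 4. Weights known to both agents.** Fix $z\in\mathcal B$. Let $D=\operatorname{diag}(\min\{1,\Theta_i^{-2}\})$, and let $\nu$ be the Gaussian measure with mean $z$ and covariance $D\oplus D$. By (3.1), $D_{ii}=1$ for $i>n$. So the relative entropy of $\nu$ with respect to $\mu_0$, in natural units, is at most
$$\tfrac12|z|^2+n\log(s_1/\varepsilon)\le n\ell\le T/10.$$
Since $|D^{1/2}u_t|,|D^{1/2}v_t|\le\eta$, we also have
$$\operatorname{Var}_\nu\hat\psi_t=2\big(|D^{1/2}\hat u_t|^2+|D^{1/2}\hat v_t|^2\big)\le70\eta^2.$$
By (3.3) and Jensen's inequality,
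$$\frac T4\le-\log m_T\le\frac T{10}+\sum_t\int(1-\hat\psi_t)_+^2\,d\nu\le\frac T{10}+140\eta^2T+2\sum_t(1-\hat\psi_t(z))_+^2.$$
Hence $\sum_t(1-\hat\psi_t(z))_+^2\ge T/16$ for every $z\in\mathcal B$. The minimax theorem now provides $\lambda\in\mathbb R_+^T$, with $|\lambda|\le1$, such that
$$\sum_t\lambda_t(1-\hat\psi_t(z))\ge\sqrt T/4\qquad(z\in\mathcal B).$$
This condition involves only transmitted data, so both agents can select the same $\lambda\ne0$. It is an accuracy certificate in the spirit of [14]. By (3.6),
$$\sum_t\lambda_t(\psi_t(z)-1)\le0\qquad(z\in\mathcal B).\tag{3.7}$$

**Step 5. The output.** The choice of $r_t$ gives $|\alpha_t|^2+|\beta_t|^2\ge r_t^2/4-1$. For $|q|\le\sqrt n$, apply Lemma 2.7 with $x^*=\Theta z^*$ and $y^*=\Theta q$:
$$\langle q,\Theta(b_t-a_t)\rangle\le\frac{r_t}\eta\psi_t(z^*,q)-\frac{r_t^2}4+1\le\frac{r_t}\eta\big(\psi_t(z^*,q)-1\big)+\eta^{-2}+1.$$
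Let $\bar a$ and $\bar b$ be the averages of the $a_t$ and the $b_t$ with weights proportional to $\lambda_t/r_t$. Each agent can compute its own average. Averaging the last inequality, using (3.7) and maximizing over $q$, we obtain (3.2). □

**Theorem 3.2.** *Let $E_1,E_2,E_3$ be arbitrary real Banach spaces. Suppose that $b_n>\varepsilon$, and put $k=\min\{n,b_n/\varepsilon\}$. Then*
$$\mathcal C(c\varepsilon)\ge\frac{c\,nk}{\log^6(2k)}.$$

*Proof.* We deduce the theorem from the following assertion.

$(*)$ *Let $1\le k\le m$. Suppose that the agents hold intersecting closed convex subsets $K,L$ of the Euclidean unit ball of $\mathbb R^m$. Finding $a\in K$ and $b\in L$ with $|a-b|\le1/(8k)$, with probability at least $2/3$, requires at least $c\,mk/\log^6(2k)$ bits.*

**Step 1. Reduction to $(*)$.** Put $\beta=\max\{\varepsilon,b_n/2\}$. Choose an $n$-dimensional $Z_0\subset Z$ on which $\|Rz\|\ge\beta\|z\|$. Lemma 2.4(i), applied to $R(Z_0)$, gives $F$, $\pi$ and $m$. On $Z_1=Z_0\cap R^{-1}(F)$ define $\sigma=\beta^{-1}\pi R$. Then $\sigma(B_{Z_1})$ contains the Euclidean unit ball. Given $K$ and $L$, set
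$$\Omega_1=\{x:(x,y)\in\sigma^{-1}(K)\text{ for some }y\},\qquad\Omega_2=\{y:(x,y)\in\sigma^{-1}(L)\text{ for some }x\}.$$
Both coordinate projections are injective on $Z_1$, so these convex sets are closed. Problem (1.1) has a solution in $B_Z$.

Outputs with $\|Ax-By\|\le\varepsilon/(8\kappa)$ give points $\beta^{-1}\pi Ax\in K$ and $\beta^{-1}\pi By\in L$ at distance at most $\varepsilon/(8\beta)$. The theorem thus follows from $(*)$ with the parameter $\min\{m,\beta/\varepsilon\}$, which lies between $\max\{1,k/2\}$ and $k$.

For bounded $k$, assertion $(*)$ is a counting bound. Let $L$ be the ball and let $K$ be one of $2^m$ points of the ball at mutual distances at least $1/2$. The second agent must identify this point, which takes at least $m-\log_2(3/2)$ bits.

Assume from now on that $k$ is large. Let $d$ be the largest even integer with $2dJ\le k$, where $J$ is as in Lemma 2.8. Then $d\asymp k/\log^2k$.

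**Step 2. Correlation changes a dimension.** Give the agents GUE operators $X$ and $Y$ on $\mathbb R^d$. Their corresponding Gaussian entries are either all independent or all $\rho$-correlated. Put
$$M_1=(X-I)/8,\qquad M_2=Y/8,\qquad M=M_1+M_2.$$
In the two cases, $X+Y$ is $\sqrt2$ times, respectively $\sqrt{2+2\rho}$ times, a GUE operator. Choose
$$f=\lceil d\,\mathsf F(2^{-1/2})+C_1\log d\rceil,\qquad\rho=C_2\,d^{-1}\log d,$$
with first $C_1$ and then $C_2$ sufficiently large. The semicircle density is bounded, and is positive at $2^{-1/2}$. So, by Lemma 2.6, with probability tending to $1$,
$$\dim V_-^\perp\le f-3\ \text{ in the independent case},\qquad\dim V_+\ge f+2\ \text{ in the correlated case}.\tag{3.8}$$
With probability tending to $1$ we also have $\|M\|,\|M_2\|\le1$ and
$$\sum_{|\lambda|\ge1/d}|\lambda|^{-1}\le Cd\log d,\tag{3.9}$$
where the sum runs over the eigenvalues of $M$. Indeed, at most $C(2^j+\log d)$ of them have modulus in $[2^j/d,2^{j+1}/d]$.

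Fix such an $M$, and let $U$ be a shared $f\times d$ standard Gaussian matrix. Let $e_1$ be the first basis vector of $\mathbb R^f$.

In the correlated case, let $x\in V_+$ be the least-norm solution of $Ux=e_1$. Then $|x|^{-2}$ is chi-square with $\dim V_+-f+1\ge3$ degrees of freedom, so $\mathbb E|x|^2\le1$. The law of $x$ is rotation invariant in $V_+$, and $\dim V_+\ge cd$. By (3.9), $\mathbb E\langle x,M^{-1}x\rangle\le C\log d$.

In the independent case, let $\Pi$ be the orthogonal projection of $\mathbb R^f$ onto $(UV_-^\perp)^\perp$. This is a uniformly random subspace of some dimension $j\ge3$. The vector $\zeta=\Pi e_1/|\Pi e_1|^2$ satisfies $\langle\zeta,e_1\rangle=1$, and the beta law of $|\Pi e_1|^2$ gives $\mathbb E|\zeta|^2=(f-2)/(j-2)\le d$. The vector $y=U^\top\zeta$ lies in $V_-$. Given $\zeta$, it is centred Gaussian there with covariance $|\zeta|^2I$. By (3.9), $\mathbb E\langle y,|M|^{-1}y\rangle\le Cd^2\log d$.

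Put $\varrho^2=C_3\log d$. Call $(X,Y,U)$ *good* if the norm bounds, (3.8) and (3.9) hold and, according to the case,
$$\langle x,M^{-1}x\rangle\le\varrho^2\qquad\text{or}\qquad\langle y,|M|^{-1}y\rangle\le d^2\varrho^2.$$
For large $C_3$ and $d$, Markov's inequality shows that the triple is good with probability at least $1-2^{-16}$ in either case.

**Step 3. Convex sets which detect the change.** Work with pairs $(u,w)\in\mathbb R^{dJ}\times\mathbb R^{dJ}$ of norm at most $\varrho$. Let $L^0$ consist of those with $w_j=M_2u_j$ for all $j$. For $t\in[0,1]$, let $K^0(t)$ consist of those for which there is $x_0$ satisfying
$$|x_0|\le\varrho,\qquad Ux_0=te_1,\qquad w_j=\sqrt{2\theta_j}\,x_{j-1}-(M_1+\theta_j)u_j\quad(1\le j\le J),$$
with $x_j$ as in (2.2). The first agent knows $K^0(t)$ and the second knows $L^0$. We always have $0\in K^0(0)\cap L^0$.

For a good triple in the correlated case, Lemma 2.8(i) with $x_0=x$ shows that $K^0(1)\cap L^0\ne\emptyset$.

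For a good triple in the independent case, take $a=(u,w)\in K^0(t)$ and $b=(u',w')\in L^0$. In (2.2) we have $r_j=M_2(u_j-u_j')+w_j'-w_j$, so $|r|\le2|a-b|$. Also $\langle y,x_0\rangle=t$ and $|x_J|\le\varrho(1+\sqrt{2J})$. For large $d$, Lemma 2.8(ii) gives
$$t\le2d\varrho\,|a-b|+\tfrac18.\tag{3.10}$$

Now take $\mu=\lfloor m/k\rfloor$ independent triples, all from the same case, with sets $K_i^0(t)$ and $L_i^0$. Define
$$K=\frac1{\varrho\sqrt\mu}\Big\{(a_i):a_i\in K_i^0(t_i)\text{ for some }t_i\in[0,1]\text{ with }\sum_it_i\ge\frac\mu2\Big\},\qquad L=\frac1{\varrho\sqrt\mu}\prod_iL_i^0.$$
These are compact convex sets in the unit ball of a space of dimension $2dJ\mu\le m$.

The probability that at least $\mu/4$ triples are not good is at most $2^\mu2^{-4\mu}=8^{-\mu}$. Outside this event, $K$ meets $L$ in the correlated case. In the independent case, the $t_i$ of the good triples sum to at least $\mu/4$. Summing (3.10) over these triples and using the Cauchy–Schwarz inequality, we find, for large $k$,
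$$\operatorname{dist}(K,L)\ge\frac1{16d\varrho^2}>3\delta,\qquad\text{where }\delta=\frac1{8k}.$$

**Step 4. Conclusion.** Suppose that a protocol for $(*)$ uses $\mathsf b$ bits. If $K$ is empty, the first agent announces "independent". Otherwise the agents run the protocol, and the first agent then sends its output to accuracy $\delta$, using $O(m\log k)$ bits. The second agent announces "correlated" exactly when the received point is within $2\delta$ of its own output.

This announcement has probability at least $\frac78\cdot\frac23>\frac12$ in the correlated case, and at most $8^{-\mu}$ in the independent case. The relative entropy of the two transcript laws is therefore at least $\frac32\mu-1\ge\mu/2$ bits. By Lemma 2.5,
$$\mathsf b+Cm\log k\ge\frac{\mu}{2\rho^2}\ge\frac{c\,mk}{\log^6k}.$$
For large $k$ the term $Cm\log k$ is absorbed, and $(*)$ follows. □

**Theorem 3.3.** *Let $E_1,E_2$ be real Banach spaces and let $E_3$ be uniformly convex. Suppose that $d_n\le c_2n^{-s}$ for all $n$, where $s>0$. Then, as $\varepsilon\to0$,*
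$$\mathcal C(\varepsilon)=\begin{cases}O(\varepsilon^{-1/s}),&s<1,\\O(\varepsilon^{-1}\log^2(1/\varepsilon)),&s=1,\\O(\varepsilon^{-1}),&s>1,\end{cases}$$
*with constants depending only on $s$, $c_2$ and $E_3$.*

*Proof.* **Step 1. Decomposition into scales.** Put $\delta_j=2c_22^{-js}$, and let $j_0$ be the first index with $\delta_{j_0}\le\varepsilon$. Choose subspaces $F_j\subset E_3$ with $\dim F_j<2^j$ such that each point of $W$ is within $\delta_j$ of $F_j$. In particular $F_0=\{0\}$. Let $H_j=F_j+F_{j-1}$. Each point of $W$ is within $\varepsilon$ of a sum $\sum_{j=1}^{j_0}v_j$ with $v_j\in H_j$ and $\|v_j\|\le2\delta_{j-1}$.

By Lemma 2.4(ii) and rescaling, $H_j$ has an inner product whose standard Gaussian vector $G_j$ satisfies
$$\mathbb E\|G_j\|\le\omega_j,\qquad2\delta_{j-1}\mathbb E\|G_j\|_*\le\omega_j,\qquad\text{where }\omega_j^2=2^{j+2}K_{E_3}\delta_{j-1}.$$
Let $H$ be the orthogonal direct sum of $H_1,\dots,H_{j_0}$, and let $\Sigma:H\to E_3$ be summation. Put
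$$P=\prod_j2\delta_{j-1}B_{H_j},\qquad Q=\Sigma^*(B_{E_3^*})\subset H,\qquad\omega=\sum_j\omega_j.$$
Let $\mathsf h$ be the support function of $P\times Q$, and let $G$ be standard Gaussian in $H\times H$. Then $\mathbb E\,\mathsf h(G)\le2\omega$. By symmetry, $P\times Q$ has Euclidean radius at most $\sqrt{\pi/2}\cdot2\omega\le3\omega$.

The compact convex sets
$$K=\{v\in P:\operatorname{dist}(\Sigma v,A\Omega_1)\le\varepsilon\},\qquad L=\{v\in P:\operatorname{dist}(\Sigma v,B\Omega_2)\le\varepsilon\}$$
have a common point $x^*$. We shall find $\bar a\in K$ and $\bar b\in L$ with $\|\Sigma(\bar b-\bar a)\|\le\varepsilon$ using $O(T)$ bits, where $T=\lceil200\omega^2/\varepsilon\rceil$. This yields accuracy $5\varepsilon$ for (1.1). Since $\omega_j\asymp2^{j(1-s)/2}$ and $2^{j_0}\asymp\varepsilon^{-1/s}$, the theorem will follow.

**Step 2. Sending a vector by signs.** Put $\sigma^2=\omega^2/T$. To send $\alpha\in H$, let $m=1+\lfloor2|\alpha|^2/\sigma^2\rfloor$ and take fresh shared standard Gaussian vectors $\gamma_1,\dots,\gamma_m\in H$. Send independent signs $\varsigma_i$ whose conditional means, given the $\gamma_i$, are
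$$\frac{|\alpha|}\sigma\sqrt{\frac\pi{2m}}\ \operatorname{sign}\langle\gamma_i,\alpha\rangle\in[-1,1].$$
With a continuation bit after each sign, this takes $2m$ bits.

The vector $\hat\alpha=\sigma m^{-1/2}\sum_i\varsigma_i\gamma_i$ has mean $\alpha$. Multiplying $\varsigma_i\gamma_i$ by an independent fair sign makes it standard Gaussian. So the symmetrization inequality shows that $\hat\alpha-\alpha$ is dominated by $N(0,4\sigma^2I)$ in convex order, that is, for expectations of convex functions.

**Step 3. The iteration.** We use Gaussian smoothing as in [1]. Put
$$\tau_t^2=36\omega^2+8\sigma^2(T-t),\qquad f_t(\vartheta)=\mathbb E\,\mathsf h(\vartheta+\tau_tG).$$
Then $f_t\ge\mathsf h$, $f_0(0)\le14\omega^2$, and $\nabla f_t$ takes values in $P\times Q$. Gaussian integration by parts gives $\|\nabla^2f_t\|\le3\omega/\tau_t\le1/2$.

Start with $\vartheta_0=0$. For $0\le t<T$, evaluate (2.1) at $z_t=\nabla f_t(\vartheta_t)$, and send $\alpha_t$ and $\beta_t$ independently as in Step 2. Put
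$$g_t=(\alpha_t+\beta_t,\ \beta_t-\alpha_t),\qquad\vartheta_{t+1}=\vartheta_t+\hat g_t,$$
where $\hat g_t$ is formed in the same way from $\hat\alpha_t$ and $\hat\beta_t$. Given the past, $\hat g_t-g_t$ is dominated by $N(0,8\sigma^2I)$ in convex order. Thus
$$\mathbb Ef_{t+1}(\vartheta_{t+1})\le\mathbb Ef_t(\vartheta_t+g_t)\le\mathbb E\big[f_t(\vartheta_t)+\langle z_t,g_t\rangle+\tfrac14|g_t|^2\big].$$
Replacing the errors by Gaussian vectors one at a time, starting with the last, also gives $\mathbb E\,\mathsf h(\sum_t(g_t-\hat g_t))\le6\omega^2$. Since $\mathsf h$ is subadditive,
$$\mathbb E\,\mathsf h\Big(\sum_tg_t\Big)\le20\omega^2+\mathbb E\sum_t\big(\langle z_t,g_t\rangle+\tfrac14|g_t|^2\big).$$

Let $\bar a$ and $\bar b$ be the arithmetic means of the $a_t$ and the $b_t$. Summing Lemma 2.7 over $t$ and maximizing over $y^*\in Q$, we get
$$\mathsf h\Big(\sum_tg_t\Big)\ge\sum_t\big(\langle z_t,g_t\rangle+\tfrac12|g_t|^2\big)+T\,\|\Sigma(\bar b-\bar a)\|.$$
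Therefore
$$T\,\mathbb E\|\Sigma(\bar b-\bar a)\|+\tfrac14\,\mathbb E\sum_t|g_t|^2\le20\omega^2.$$
The expected residual is at most $\varepsilon/10$, and the expected number of bits is $O(T+\sigma^{-2}\,\mathbb E\sum_t|g_t|^2)=O(T)$. Stop the protocol if it uses more than ten times this bound. By Markov's inequality, it succeeds with probability at least $4/5$. □

**Corollary 3.4.** *Let $E_1,E_2,E_3$ be real Hilbert spaces. Then $\mathcal C(\varepsilon)$ is finite for every $\varepsilon>0$ if and only if $R$ is compact. If $s_n\asymp n^{-s}$ with $s>0$, then, up to powers of $\log(1/\varepsilon)$, both $\mathcal C(\varepsilon)$ and $\mathcal C^{\det}(\varepsilon)$ have order*
$$\varepsilon^{-\max\{1/s,\ 2/(1+s)\}}\qquad(\varepsilon\to0).$$

*Proof.* The quantity $\Gamma(\varepsilon)$ is finite for all $\varepsilon$ exactly when $s_n\to0$. If $s_n\asymp n^{-s}$, it has the order of the maximum of $\min\{n^2,n^{1-s}/\varepsilon\}$ over $n\le\varepsilon^{-1/s}$. This order is attained at $n\asymp\varepsilon^{-1/s}$ if $s\le1$, and at $n\asymp\varepsilon^{-1/(1+s)}$ if $s\ge1$. Now apply Theorem 3.1. □

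Let $\mathcal H(\varepsilon)$ be the binary logarithm of the least number of balls of radius $\varepsilon$ covering $W$. This is the cost of naming $A\bar x$ to accuracy $\varepsilon$.

**Corollary 3.5.** *Let $E_1,E_2$ be real Banach spaces and let $E_3$ be uniformly convex. Suppose that $b_n\asymp d_n\asymp n^{-s}$ with $s>0$. Then $\mathcal H(\varepsilon)\asymp\varepsilon^{-1/s}$, and the following hold as $\varepsilon\to0$, with constants independent of $\varepsilon$:*

*(i) if $s<1$, then $\mathcal C(\varepsilon)\asymp\mathcal H(\varepsilon)$;*

*(ii) if $s=1$, then $\mathcal H(\varepsilon)\lesssim\mathcal C(\varepsilon)\lesssim\mathcal H(\varepsilon)\log^2(1/\varepsilon)$;*

*(iii) if $s>1$, then $\varepsilon^{-2/(1+s)}\log^{-6}(1/\varepsilon)\lesssim\mathcal C(\varepsilon)\lesssim\varepsilon^{-1}$.*

*In particular, $\mathcal C(\varepsilon)=\mathcal H(\varepsilon)^{1+o(1)}$ if and only if $s\le1$.*

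*Proof.* The upper estimate for $\mathcal H$ follows from Carl's inequality (see [17]). The lower estimate follows by comparing volumes in the subspaces which define $b_n$.

The upper bounds for $\mathcal C$ are Theorem 3.3. For the lower bounds, use Theorem 3.2 with $n$ a small multiple of $\varepsilon^{-1/s}$ in (i) and (ii), noting that $k/\log^6(2k)$ is bounded below for $k\ge1$. In (iii), take $n\asymp\varepsilon^{-1/(1+s)}$, so that $k\asymp n$. Finally, $2/(1+s)>1/s$ when $s>1$. □

## 4. Examples

**Example 4.1.** Take $E_1=E_2=E_3=L_2([0,1])$. For the operators $A=\frac25I$ and $B=\frac12I$ of [12, Example 4.2], all singular values of $R$ are equal and positive. So, for small $\varepsilon$, no finite number of bits suffices for general constraint sets.

Now let $A$ be $r$-fold integration and $B=I$. Then
$$s_n=\frac{s_n(A)}{\sqrt{1+s_n(A)^2}}\asymp n^{-r}.$$
For $r=2$, naming the common value takes order $\varepsilon^{-1/2}$ bits, while solving the problem takes $\varepsilon^{-2/3}$ bits up to logarithms.

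**Example 4.2.** Neither operator has to be compact. On $\ell_2$, let $A=\operatorname{diag}(\alpha_n)$ and $B=\operatorname{diag}(\beta_n)$, where $(\alpha_n,\beta_n)$ equals $(1,n^{-s})$ for odd $n$ and $(n^{-s},1)$ for even $n$. Then
$$s_n=\frac{\alpha_n\beta_n}{\sqrt{\alpha_n^2+\beta_n^2}}\asymp n^{-s},$$
and Corollary 3.4 applies.

**Example 4.3.** Let $D_1,D_2\subset\mathbb R^m$ be overlapping bounded open boxes, let $1<p<\infty$, and let $r$ be a positive integer. Take $E_i=W^{r,p}(D_i)$ for $i=1,2$ and $E_3=L_p(D_1\cap D_2)$, and let $A,B$ be the restriction maps. Problem (1.1) then asks for two constrained functions which agree on the overlap.

Piecewise polynomials and disjoint bump functions give $b_n\asymp d_n\asymp n^{-r/m}$ (see [16]). If $r<m$, the cost has exact order $\varepsilon^{-m/r}$ for every such $p$. If $r>m$, it is at least $\varepsilon^{-2m/(m+r)}$ up to logarithms. This last exponent is sharp for $p=2$. We do not know whether it is sharp for $p\ne2$.

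## References

[1] Abernethy, J., Lee, C., Sinha, A., and Tewari, A. Online linear optimization via smoothing. In *Proc. COLT* (2014).

[2] Alistarh, D., Grubic, D., Li, J., Tomioka, R., and Vojnović, M. QSGD: communication-efficient SGD via gradient quantization and encoding. In *Adv. Neural Inf. Process. Syst. 30* (2017).

[3] Alistarh, D., and Korhonen, J. H. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.

[4] Arjevani, Y., and Shamir, O. Communication complexity of distributed convex learning and optimization. In *Adv. Neural Inf. Process. Syst. 28* (2015).

[5] Braverman, M., Kol, G., Moran, S., and Saxena, R. R. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547.

[6] Claeys, T., Fahs, B., Lambert, G., and Webb, C. How much can the eigenvalues of a random Hermitian matrix fluctuate? *Duke Math. J. 170* (2021), 2085–2235.

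[7] Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D. P., and Ye, G. Improving the bit complexity of communication for distributed convex optimization. In *Proc. STOC* (2024).

[8] Gilad-Bachrach, R., Navot, A., and Tishby, N. Bayes and Tukey meet at the center point. In *Proc. COLT* (2004). (An earlier use of barycentres of log-concave measures in margin problems, the idea behind Step 2 of Theorem 3.1.)

[9] Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. Communication complexity of estimating correlations. In *Proc. STOC* (2019).

[10] Lovász, L., and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms 30* (2007), 307–358.

[11] Luo, R., Rodomanov, A., and Stich, S. U. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604.

[12] Mewomo, O. T., and Ogbuisi, F. U. On split equality for finite family of generalized mixed equilibrum problem and fixed point problem in real Banach spaces. *Novi Sad J. Math. 50*, 2 (2020), 73–106.

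[13] Moudafi, A. Alternating CQ-algorithms for convex feasibility and split fixed-point problems. *J. Nonlinear Convex Anal. 15* (2014), 809–818.

[14] Nemirovski, A., Onn, S., and Rothblum, U. G. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res. 35* (2010), 52–78.

[15] Peaceman, D. W., and Rachford, H. H. The numerical solution of parabolic and elliptic differential equations. *J. Soc. Indust. Appl. Math. 3* (1955), 28–41.

[16] Pinkus, A. *n-Widths in approximation theory.* Springer-Verlag, Berlin, 1985.

[17] Pisier, G. *The volume of convex bodies and Banach space geometry.* Cambridge University Press, Cambridge, 1989.

[18] Spingarn, J. E. Partial inverse of a monotone operator. *Appl. Math. Optim. 10* (1983), 247–265.

[19] Tsitsiklis, J. N., and Luo, Z.-Q. Communication complexity of convex optimization. *J. Complexity 3* (1987), 231–243.

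[20] Vempala, S. S., Wang, R., and Woodruff, D. P. The communication complexity of optimization. In *Proc. SODA* (2020).

[21] Wigderson, A., and Xiao, D. Derandomizing the Ahlswede–Winter matrix-valued Chernoff bound using pessimistic estimators, and applications. *Theory Comput. 4* (2008), 53–76.
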